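\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prp}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\zeros}{zeros}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\trop}{trop}

\title{Structural controllability of partial differential systems:\\ an undirected graph approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belur and Sivasubramanian gave a graph condition for a generic univariate polynomial matrix to have no zeros, that is, for a system of ordinary differential equations to be structurally controllable. We extend their theorem to $n$ variables, and hence to partial differential equations with constant coefficients. The entries may have arbitrary supports with independent coefficients. An exactly known part may be added, provided its rows are homogeneous in every variable up to column shifts. For matrices of full row rank we express the generic codimension of the zero set, and the number of zeros when it is finite, through cycles in weighted bipartite graphs. For matrices of any rank we compute these two quantities, and decide structural controllability, deterministically in time $L^{O(n)}$, where $L$ is the input size with exponents written in unary. When $n$ is unrestricted, structural controllability is coNP-hard, and the Exponential Time Hypothesis excludes running time $f(n)L^{o(n/\log n)}$.
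\end{abstract}

\section{Introduction and related work}\label{sec1}

Structural controllability, introduced by Lin \cite{Lin}, asks whether a system is controllable for almost all values of its parameters. Belur and Sivasubramanian \cite{BS} studied it for systems $M(\frac{d}{dt})u=0$, where $M$ has full row rank and its nonzero entries are generic polynomials of given degrees. Their main theorem uses the bipartite graph of $M$, with the edges that lie in no row-saturating matching removed. The matrix $M$ generically has no zeros exactly when every connected component with equally many rows and columns carries only constant entries. This line is continued in \cite{KBS}. The strongest univariate results that we know are Murota's. They allow exactly known coefficients and give both a controllability test and the generic Smith form \cite{Mur91,Mur00}.

This paper treats systems $M(\partial_1,\dots,\partial_n)u=0$. Two things change when $n\geqslant2$. First, the zero set can have any codimension, and the condition of \cite{BS} detects only codimension one. Second, dependent equations cannot in general be eliminated, and the zero set alone no longer determines controllability. For matrices without a prescribed pattern, Shankar \cite{Sha} proved that generic underdetermined systems are controllable and generic overdetermined systems are not.

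Our matrices have arbitrary supports with independent coefficients, and may also have an exact part that is homogeneous in each variable up to column shifts (Definition \ref{def:structured}). This class contains the matrices of \cite{BS}, Murota's dimensionally consistent mixed matrices, and Maxwell's equations with generic constitutive laws. We prove the following.
\begin{itemize}
\item For full row rank, a graph formula gives the generic codimension of the zero set, and another gives the number of zeros when it is finite (Theorem \ref{thm:main}). For entries of prescribed degree, the first formula becomes a condition on sets of at most $n$ columns (Theorem \ref{thm:degree}). Its case $n=1$ is the theorem of \cite{BS}.
\item For every rank, these quantities and structural controllability can be determined in deterministic polynomial time when $n$ is fixed and exponents are written in unary (Theorems \ref{thm:time} and \ref{thm:nonminimal}).
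\item Under the Exponential Time Hypothesis, the exponent $O(n)$ in the running time is optimal up to a logarithmic factor (Theorem \ref{thm:hard}).
\end{itemize}

A linear relation among a fixed set of rows of $M$ is a solution of a vertically parametrized polynomial system, and we use known ideas about such systems. The solvability test in the first step of Lemma \ref{lem:codim} is the iterated circuit criterion of Checa and Kaihnsa \cite{CK}, whose tropical form goes back to \cite{DFS}. Counting solutions by a generic lifting is the method of \cite{HS}, developed for vertical systems in \cite{HR,FHH}. Esterov \cite{Est} computed local multiplicities of degeneration for matrices with given Newton polyhedra. In our problem there are exponentially many sets of rows, and each gives a system whose number of unknowns grows with the matrix. The main new step is Lemma \ref{lem:list}, which finds all the contributing sets and their tropical solutions in polynomial time, without random choices.

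Section \ref{sec2} contains definitions and the published results that we use. Section \ref{sec3} studies zeros with nonzero coordinates, and Section \ref{sec4} states the main theorem. Section \ref{sec5} gives the algorithm and the lower bound. Section \ref{sec6} treats special models, Section \ref{sec7} removes the rank assumption, and Section \ref{sec8} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Polynomial matrices}

Let $A=\C[s_1,\dots,s_n]$ and $\T=\C\setminus\{0\}$, and write $\epsilon_l$ for the $l$-th unit vector. For $M\in A^{p\times v}$, with row set $R$ and column set $C$, put
\[
\zeros(M)=\{\lambda\in\C^n \mid \rank M(\lambda)<\rank M(s)\}.
\]
We set $\codim\emptyset=\infty$ and $\min\emptyset=\infty$. We use the following classical bound \cite{EN}. If $a\leqslant b$, then every component of the set where an $a\times b$ matrix of Laurent polynomials has rank less than $a$ has codimension at most $b-a+1$ in $\T^n$.

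\subsection{Behavioral approach}

The behavior of $M$ is the space of smooth solutions of $M(\partial)u=0$ on $\R^n$. It is \emph{controllable} if, given two solutions and two open sets with disjoint closures, some solution agrees with the first on one set and with the second on the other. Let $\mathcal P\subseteq A^{1\times v}$ be the module generated by the rows of $M$, and let $\mathcal M=A^{1\times v}/\mathcal P$.

\begin{prp}[\cite{PS,Sha}]\label{prp:beh}
The behavior is controllable if and only if $\mathcal M$ is torsion free. If $M$ has full row rank, this holds if and only if $\codim\zeros(M)\geqslant2$.
\end{prp}

The stronger condition $\zeros(M)=\emptyset$ says that $\mathcal M$ is projective, hence free by the Quillen--Suslin theorem. It is called \emph{strong controllability}. For full row rank it means that $M$ can be completed to a unimodular matrix. The two notions coincide when $n=1$.

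\subsection{Genericity of parameters}

\begin{definition}\label{def:structured}
A \emph{term system} $\Sigma$ consists of a set $R$ of rows and a finite set $E$ of \emph{terms}. Each term $e$ has a row $i(e)\in R$, a \emph{weight} $w_e\in\Z^n$ and a vector $b_e\in\Q^{1\times v}$. We write $E_i$ for the terms of row $i$, and $E_I$ for those of a set $I$ of rows. Suppose \emph{shifts} $\delta_j\in\Z^n$ are given such that $w_e\geqslant\delta_j$ coordinatewise whenever $b_{ej}\neq0$. The associated \emph{structured matrix} has entries
\[
M_{ij}(s)=\sum_{e\in E_i}t_e\,b_{ej}\,s^{w_e-\delta_j},
\]
with one parameter $t_e$ for each term.
\end{definition}

The matrix is \emph{free} if all shifts are zero and every $b_e$ is a unit vector. Then each entry has an arbitrary prescribed support and its own coefficients. The definition also covers $Q+T$, where $T$ is free and $Q$ is an exact polynomial matrix of the form $Q_{ij}=q_{ij}s^{\alpha_i-\delta_j}$ with $q_{ij}\in\Q$. Row $i$ of $Q$ is a single term of weight $\alpha_i$, whose parameter only rescales that row of $Q+T$. A monomial $s^a$ of $T_{ij}$ is a term of weight $a+\delta_j$. For $n=1$ this is the form that Murota derives from dimensional consistency \cite{Mur00}.

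A property holds \emph{generically} if it holds for all $t\in\C^E$ outside a proper algebraic subset. It then holds for almost all real $t$. A constructible property that holds on a Zariski dense set holds generically. In particular, the rank of $M$ and the dimension and cardinality of its zero set have generic values. We call $M$ \emph{structurally controllable} if its behavior is generically controllable.

To a term system we attach the rows and the set
\[
m_i(s)=\sum_{e\in E_i}t_es^{w_e}b_e,\qquad
Z(\Sigma)=\{\lambda\in\T^n\mid (m_i(\lambda))_{i\in R}\text{ is linearly dependent}\}.
\]
On $\T^n$ these rows differ from those of $M$ by an invertible scaling of the columns.

\subsection{Matchings}

For $I\subseteq R$ let $\rho(I)$ be the rank of $\{b_e\mid e\in E_I\}$, and put
\[
\kappa(I)=\rho(I)-|I|+1 .
\]
Let $K\subseteq E$ be a set of terms with independent vectors. A \emph{$K$-matching} of $I$ is a choice $\mu$ of one term from each row of $I$ whose vectors are independent modulo the span of $\{b_e\mid e\in K\}$. The sets of rows that have a $K$-matching are the independent sets of a matroid $\mathcal R_K$. By Rado's theorem, $I$ has an $\emptyset$-matching if and only if $\rho(I')\geqslant|I'|$ for all $I'\subseteq I$. A $K$-matching of least cost can be found in polynomial time by weighted matroid intersection. See \cite{Sch} for these facts.

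Distinct matchings contribute distinct monomials in $t$ to a minor. Hence $\mathcal R_\emptyset$ is the matroid of generic linear dependence among the rows $m_i$.

\subsection{Bipartite graphs associated to a term system}

\begin{definition}
A \emph{frame} $F$ on a nonempty set $I\subseteq R$ is an ordered partition $(P_1,\dots,P_m)$ of $E_I$ such that, for each $l$, the vectors of the terms in $P_l$ are minimally dependent modulo the span of the vectors of the terms in $P_1\cup\dots\cup P_{l-1}$. The sets $P_l$ are its \emph{ears}.

We regard $F$ as an undirected bipartite multigraph. Its vertices are the rows in $I$ and the ears, and each $e\in E_I$ is an edge joining $i(e)$ to the ear that contains $e$. The \emph{weight} of a cycle is the alternating sum of the $w_e$ along it. Let $\beta(F)$ be the dimension of the cycle space. The frame is \emph{independent} if the weights of the $\beta(F)$ fundamental cycles of a spanning forest are linearly independent. If $\beta(F)=n$, then $\det F$ denotes the absolute value of their determinant.
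\end{definition}

An independent frame has $\beta(F)\leqslant n$. Each ear lowers the rank by one relative to its size, so $m=|E_I|-\rho(I)$. If $F$ has $c$ connected components, then
\begin{equation}\label{eq:beta}
\beta(F)=|E_I|-|I|-m+c=\kappa(I)+c-1 .
\end{equation}
Let $U_F\subseteq\R^{E_I}$ be the space of vectors that are constant on each ear, and let
\[
\mathcal H_I=\{(\eta_{i(e)}+\langle\sigma,w_e\rangle)_{e\in E_I}\mid \eta\in\R^I,\ \sigma\in\R^n\}.
\]
A vector $\xi$ is orthogonal to $U_F+\mathcal H_I$ exactly when it sums to zero at every vertex of $F$ and $\sum\xi_ew_e=0$. The first condition says that $\xi$ lies in the cycle space. Hence
\begin{equation}\label{eq:indep}
F\text{ is independent}\iff U_F+\mathcal H_I=\R^{E_I}.
\end{equation}

\subsection{Tropical varieties}

Let $X_I=\{x\in\T^{E_I}\mid\sum_e x_eb_e=0\}$. It is nonempty exactly when $I$ carries a frame, and it is then irreducible of dimension $|E_I|-\rho(I)$. We need three published facts.
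\begin{itemize}
\item[(T1)] The tropical variety $\trop X_I$ is a fan with one maximal cone for each frame $F$ on $I$, namely $\{\omega\in U_F\mid\omega(P_1)\leqslant\dots\leqslant\omega(P_m)\}$, where $\omega(P_l)$ is the value on $P_l$. All multiplicities are one. This is the description of the Bergman fan by flags of flats \cite[Chapter 4]{MS}. The flats are the complements of the sets $P_1\cup\dots\cup P_l$.
\item[(T2)] Let $X$ be an irreducible subvariety of a torus, and let $\alpha$ be a homomorphism of tori with associated linear map $\mathbf A$. Then $\dim\trop X=\dim X$ and $\trop\overline{\alpha(X)}=\mathbf A(\trop X)$ \cite{MS,ST}.
\item[(T3)] Suppose also that $X$ maps dominantly onto the target torus with finite degree. Let $\ell$ be a rational point whose preimage in $\trop X$ is finite and lies in the relative interiors of maximal cones. Then the degree is the sum, over this preimage, of the multiplicity of the cone times the index of the image of the lattice of its linear span \cite[Theorem 1.1]{ST}.
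\end{itemize}

\section{Polynomial matrices: generic properties}\label{sec3}

For $J\subseteq\{1,\dots,n\}$, let $\Sigma|_J$ be the term system in $|J|$ variables obtained by keeping only the coordinates $J$ of each weight. It has the same frames as $\Sigma$. A frame that is independent for $\Sigma|_J$ is independent for $\Sigma$.

\begin{lemma}\label{lem:codim}
For every term system in $n\geqslant0$ variables, generically
\[
\codim Z(\Sigma)=\min\{\beta(F)\mid F\text{ an independent frame}\}.
\]
Moreover, if $I$ carries an independent frame, then generically $\codim Z(\Sigma)\leqslant\max(0,\kappa(I))$.
\end{lemma}

\begin{proof}
We first decide when $Z(\Sigma)$ is nonempty. Let $t\in\T^E$, and fix a nonempty $I$ and a row $i_0\in I$. A relation $\sum_{i\in I}y_im_i(s)=0$ with all $y_i\neq0$ says exactly that the vector $x_e=t_ey_{i(e)}s^{w_e}$ lies in $X_I$. Normalize $y_{i_0}=1$. The pairs $(s,y)$ that give such a relation then form the fibre over $t|_{E_I}$ of the map
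\[
\Phi_I:X_I\times\T^n\times\T^{I\setminus i_0}\to\T^{E_I},\qquad
(x,s,y)\mapsto\big(x_e\,y_{i(e)}^{-1}s^{-w_e}\big)_e .
\]
This map is the restriction of a homomorphism of tori. Since $\trop X_I$ is invariant under adding constants, (T2) shows that the closure of the image has tropical variety $\trop X_I+\mathcal H_I$. By (T1) and \eqref{eq:indep}, $\Phi_I$ is dominant if and only if $I$ carries an independent frame. So $Z(\Sigma)$ is generically nonempty if an independent frame exists, and generically empty otherwise.

Let $F$ be an independent frame on $I$. Generically the rows in $I$ are dependent at some point of $\T^n$. They lie in a fixed space of dimension $\rho(I)$, so they form an $|I|\times\rho(I)$ matrix. If $\kappa(I)\leqslant0$, they are dependent everywhere. Otherwise the bound of \cite{EN} gives $\codim Z(\Sigma)\leqslant\kappa(I)$. This proves the second assertion. With \eqref{eq:beta} it gives $\codim Z(\Sigma)\leqslant\beta(F)$.

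Conversely, let the generic codimension be $k\leqslant n$. A variety of dimension $n-k$ projects dominantly onto some $n-k$ coordinates. So there is a set $J$ of $k$ coordinates such that, for a dense set of $t$, the projection of $Z(\Sigma)$ to the coordinates $s'$ outside $J$ is dominant. The pairs $(t,s')$ that extend to a point of $Z(\Sigma)$ are therefore dense. Absorbing the powers of $s'$ into the parameters $t_e$, we see that $Z(\Sigma|_J)$ is nonempty for a dense set of parameters. By the first step, $\Sigma|_J$ has an independent frame $F$. It has $\beta(F)\leqslant k$ and is independent for $\Sigma$.
\end{proof}

To count zeros we need a generic lifting, which we choose explicitly. Number the terms $1,\dots,|E|$, let $W\geqslant1$ bound the absolute values of all coordinates of the weights, and put
\[
B=|E|!\,W^n+1,\qquad \ell_e=B^{e}.
\]
This choice has the following property.
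\begin{itemize}
\item[(G)] Let $U$ be the space of vectors that are constant on the blocks of some partition of $E_I$. If $U+\mathcal H_I\neq\R^{E_I}$, then $\ell|_{E_I}\notin U+\mathcal H_I$.
\end{itemize}
Indeed, $U+\mathcal H_I$ is spanned by $0/1$ vectors and $n$ vectors with entries bounded by $W$. By Cramer's rule it has a nonzero integer normal vector $\xi$ with $|\xi_e|\leqslant B-1$. The last nonzero summand of $\sum\xi_eB^e$ exceeds the sum of all the others in absolute value.

Call a frame on $I$ \emph{tight} if there are $\sigma\in\R^n$ and $\eta\in\R^I$ such that
\begin{equation}\label{eq:omega}
\omega_e=\ell_e+\eta_{i(e)}+\langle\sigma,w_e\rangle
\end{equation}
is constant on each ear and strictly increasing from one ear to the next. By (G) and \eqref{eq:indep}, a tight frame is independent.

\begin{lemma}\label{lem:count}
Let $n\geqslant1$, and suppose that no independent frame has $\beta(F)<n$. Then every independent frame is connected and has $\beta(F)=\kappa(I)=n$, and generically
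\[
|Z(\Sigma)|=\sum_{F\text{ tight}}\det F .
\]
\end{lemma}

\begin{proof}
Let $F$ be an independent frame on $I$. Lemma \ref{lem:codim} gives $n=\codim Z(\Sigma)\leqslant\kappa(I)$, while $\kappa(I)\leqslant\beta(F)\leqslant n$. By \eqref{eq:beta}, $F$ is connected.

The domain of $\Phi_I$ has dimension $|E_I|+n-\kappa(I)$, so every dominant $\Phi_I$ has finite degree. Generically there are thus finitely many pairs consisting of a point $s\in\T^n$ and a relation among the rows at $s$, taken up to scale. The relation at each point of $Z(\Sigma)$ must then be unique up to scale. Hence $|Z(\Sigma)|$ is the sum of the degrees of the dominant maps $\Phi_I$.

Fix such an $I$. The tropical preimages of $\ell|_{E_I}$ are the triples $(\omega,\sigma,\eta)$ that satisfy \eqref{eq:omega}, with $\eta_{i_0}=0$ and $\omega$ in the cone of some frame $F$. By (G) this frame is independent. Since $|E_I|=m+|I|-1+n$, the linear map
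\[
(\omega,\sigma,\eta)\mapsto(\omega_e-\eta_{i(e)}-\langle\sigma,w_e\rangle)_e
\qquad(\omega\in U_F,\ \eta_{i_0}=0)
\]
is bijective. If two ears had the same value of $\omega$, then $\ell|_{E_I}$ would lie in a space $U+\mathcal H_I$ of dimension at most $|E_I|-1$, contrary to (G). So the preimages correspond bijectively to the tight frames on $I$, and they lie in the relative interiors of maximal cones.

It remains to find the index in (T3). Divide $\Z^{E_I}$ by the indicator vectors of the rows and the ears. The quotient is $\Z^n$, with coordinates given by the alternating sums along the fundamental cycles. In this quotient, $\sigma$ acts through the matrix of cycle weights. The index is therefore $\det F$.
\end{proof}

\section{Structural controllability}\label{sec4}

For $S\subseteq\{1,\dots,n\}$ let $O_S$ be the set of points of $\C^n$ whose vanishing coordinates are exactly those in $S$. It is a torus of dimension $n-|S|$. Let $\Sigma_S$ be the term system obtained in two steps. Replace $b_{ej}$ by $0$ whenever $w_e$ and $\delta_j$ differ in a coordinate of $S$, and then delete the coordinates $S$ from all weights.

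\begin{theorem}\label{thm:main}
Let $M$ be a structured matrix in $n\geqslant1$ variables that generically has full row rank. Then generically
\[
\codim\zeros(M)=\min\{\,|S|+\beta(F)\mid S\subseteq\{1,\dots,n\},\ F\text{ an independent frame of }\Sigma_S\}.
\]
Moreover, the following hold.
\begin{enumerate}
\item The zero set is generically empty if and only if no $\Sigma_S$ has an independent frame.
\item $M$ is structurally controllable if and only if there is no such pair $(S,F)$ with $|S|+\beta(F)\leqslant1$.
\item If the zero set is generically finite, then the generic number of distinct zeros other than the origin is
\[
\sum_{|S|<n}\ \sum_{F\text{ tight for }\Sigma_S}\det F .
\]
The origin is generically a zero if and only if $R$ has no $\emptyset$-matching in $\Sigma_{\{1,\dots,n\}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $O_S$, the rows of $M$ are those of $\Sigma_S$ up to an invertible scaling of the columns. Hence $\zeros(M)\cap O_S=Z(\Sigma_S)$. The sets $O_S$ partition $\C^n$ and have codimension $|S|$. So Lemma \ref{lem:codim} gives the formula and statement 1, and Proposition \ref{prp:beh} gives statement 2. If the zero set is finite, then no $\Sigma_S$ has an independent frame with $\beta(F)<n-|S|$. Lemma \ref{lem:count} then gives statement 3.
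\end{proof}

\section{An algorithm and its efficiency}\label{sec5}

Let $L$ be the bit size of the input, with the weights and shifts written in unary, and take $L\geqslant n,p,v,2$. Write $w(\mu)=\sum_{e\in\mu}w_e$, and define
\[
c_\sigma(\mu)=\sum_{e\in\mu}\ell_e+\langle\sigma,w(\mu)\rangle,\qquad
\tau(I,K;\sigma)=\min\{c_\sigma(\mu)\mid\mu\text{ a $K$-matching of }I\}.
\]
Although the numbers $\ell_e$ are exponentially large, they have polynomially many bits.

\medskip
\noindent\textbf{Input:} A term system in $n\geqslant1$ variables with no independent frame satisfying $\beta(F)<n$.

\noindent\textbf{Output:} All its tight frames.

\smallskip
\noindent Run through all triples $(K,I,z)$ of the following kind. The set $K$ consists of $n$ terms with independent vectors, $I$ is a circuit of $\mathcal R_K$ with $K\subseteq E_I$, and $z\in\frac12\Z^n$ has $\|z\|_\infty\leqslant npW$. For each triple do the following.
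\begin{enumerate}
\item Find a point $\sigma$ that maximizes $\sum_{f\in K}\tau(I,K\setminus f;\sigma)-\langle z,\sigma\rangle$. Discard the triple if a required matching or the maximum does not exist.
\item Put $\eta_i=\tau(I\setminus i,K;\sigma)$ for $i\in I$, and compute $\omega$ from \eqref{eq:omega}.
\item If the level sets of $\omega$, in increasing order, form a frame on $I$, record that frame.
\end{enumerate}
Finally, remove repetitions.

\begin{lemma}\label{lem:list}
The algorithm lists exactly the tight frames, and it runs in time $L^{O(n)}$.
\end{lemma}

\begin{proof}
Every recorded frame is tight by definition. Let $F$ be a tight frame on $I$, with data $\sigma^*,\eta^*,\omega^*$ in \eqref{eq:omega}. By Lemma \ref{lem:count} it is connected and $\rho(I)=|I|-1+n$. Choose a spanning tree, and let $K$ be the set of the $n$ edges outside it.

Delete one term from each ear. The remaining terms form a basis of $\{b_e\mid e\in E_I\}$, and this basis has least $\omega^*$-weight. Indeed, the greedy algorithm produces it if it scans the ears in order and meets each deleted term last in its ear. Let $\Omega$ be this least weight.

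\emph{Recovering $I$ and $\eta^*$.} For $i\in I$, orient the tree towards $i$, and let $\mu_i$ be the set of edges leaving row vertices. Exactly one edge leaves each ear, so $\mu_i\cup K$ is a basis of weight $\Omega$. Thus $\mu_i$ is a $K$-matching of $I\setminus i$. The set $I$ itself has no $K$-matching, because $\rho(I)-|K|<|I|$. Hence $I$ is a circuit of $\mathcal R_K$.

For every $K$-matching $\mu$ of $I\setminus i$, the set $\mu\cup K$ is a basis, and
\[
\sum_{e\in\mu}\omega^*_e=c_{\sigma^*}(\mu)+\sum_{i'\in I}\eta^*_{i'}-\eta^*_i .
\]
So $\mu_i$ has least cost, and $\tau(I\setminus i,K;\sigma^*)-\eta_i^*$ does not depend on $i$. If step 1 returns $\sigma^*$, then step 2 returns $\omega^*$ up to an additive constant, and step 3 records $F$. This use of a spanning tree is a matroid version of the tropical Cramer rule \cite{RST}.

\emph{Recovering $\sigma^*$.} For $f\in K$, the tree together with $f$ has a single cycle, of weight $\gamma_f$ say. This graph has two orientations in which exactly one edge leaves each vertex, and they differ by reversing the cycle. Let $\mu_f$ and $\mu_f'$ be the sets of edges leaving row vertices in these two orientations. Then $w(\mu_f)-w(\mu'_f)=\pm\gamma_f$.

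Both $\mu_f\cup(K\setminus f)$ and $\mu'_f\cup(K\setminus f)$ arise from $E_I$ by deleting one term from each ear, so both are bases of weight $\Omega$. Every $(K\setminus f)$-matching of $I$ also forms a basis together with $K\setminus f$. As above, $\mu_f$ and $\mu'_f$ therefore both attain $\tau(I,K\setminus f;\sigma^*)$. Put
\[
g(\sigma)=\sum_{f\in K}\tau(I,K\setminus f;\sigma),\qquad
z=\tfrac12\sum_{f\in K}\big(w(\mu_f)+w(\mu'_f)\big).
\]
This $z$ is among those tried, and for every $\sigma$,
\[
g(\sigma)\leqslant\sum_{f\in K}\min\big(c_\sigma(\mu_f),c_\sigma(\mu_f')\big)
=g(\sigma^*)+\langle z,\sigma-\sigma^*\rangle-\tfrac12\sum_{f\in K}|\langle\gamma_f,\sigma-\sigma^*\rangle| .
\]
The $\gamma_f$ form a basis of $\R^n$, because $F$ is independent. So $\sigma^*$ is the unique maximizer of $g(\sigma)-\langle z,\sigma\rangle$, and step 1 returns it.

\emph{Running time.} There are at most $|E|^n$ sets $K$ and $(4npW+1)^n$ points $z$. By Lemma \ref{lem:codim} the rows are generically independent, so $R$ has an $\emptyset$-matching. Modulo the span of $K$, its vectors still have rank at least $p-n$. Hence $\mathcal R_K$ has nullity at most $n$. Every circuit is a fundamental circuit for some basis, so it is the only circuit left after deleting a suitable set of at most $n-1$ rows. All circuits are therefore found by trying at most $(p+1)^{n-1}$ deletions.

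Step 1 is the linear program of maximizing $\sum_fu_f-\langle z,\sigma\rangle$ subject to $u_f\leqslant c_\sigma(\mu)$ for all $f\in K$ and all $(K\setminus f)$-matchings $\mu$ of $I$. Each constraint has polynomial bit size, and weighted matroid intersection finds a violated constraint in polynomial time. By the equivalence of separation and optimization \cite{GLS}, the program is solved exactly in polynomial time. Steps 2 and 3 need only matroid intersection and linear algebra.
\end{proof}

\begin{theorem}\label{thm:time}
Let $M$ be a structured matrix that generically has full row rank. For $1\leqslant k\leqslant n$, whether generically $\codim\zeros(M)\leqslant k$ can be decided deterministically in time $L^{O(k)}$. In particular, structural controllability of $M$ is decidable in polynomial time even when $n$ varies. The generic codimension of the zero set, and the generic number of zeros when it is finite, can be computed in time $L^{O(n)}$.
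\end{theorem}

\begin{proof}
Let $\Sigma$ be any term system. By Lemma \ref{lem:codim}, it has an independent frame with $\beta(F)=0$ exactly when $R$ has no $\emptyset$-matching.

Suppose we know that no independent frame has $\beta(F)<k'$, where $k'\geqslant1$. An independent frame with $\beta(F)=k'$ remains independent for $\Sigma|_J$, for some $J$ with $|J|=k'$: choose a nonzero maximal minor of its cycle weights. Each such $\Sigma|_J$ satisfies the hypothesis of Lemma \ref{lem:count}. By Lemmas \ref{lem:codim} and \ref{lem:count}, it has an independent frame if and only if it has a tight one. Lemma \ref{lem:list} decides this in time $L^{O(k')}$.

Apply this test to each $\Sigma_S$ with $|S|\leqslant k$, for $k'=0,1,\dots,k-|S|$ in turn, and use Theorem \ref{thm:main}. The number of zeros is read off from the lists of tight frames.
\end{proof}

The next result shows that $n$ cannot be removed from the exponent under a standard hypothesis. The construction encodes a search for a small set violating Hall's condition, a problem whose parameterized hardness was shown in \cite{GKOSS}.

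\begin{theorem}\label{thm:hard}
Consider free matrices whose entries have degree at most one, with $n$ part of the input. The following two problems are coNP-hard.
\begin{enumerate}
\item Given a matrix of full row rank, decide whether its zero set is generically empty.
\item Given a matrix of arbitrary rank, decide whether it is structurally controllable.
\end{enumerate}
Unless the Exponential Time Hypothesis fails, neither can be solved in time $f(n)L^{o(n/\log n)}$ for a computable function $f$.
\end{theorem}

\begin{proof}
In the partitioned subgraph isomorphism problem we are given a graph $H$ with $h$ edges and a graph $\Gamma$ whose vertices are coloured by the vertices of $H$. The colours of the ends of each edge of $\Gamma$ are adjacent in $H$. We must decide whether one vertex of each colour can be chosen so as to form a copy of $H$. This is NP-hard, as it contains the clique problem. Marx \cite{Marx} showed that an algorithm with running time $f(H)|\Gamma|^{o(h/\log h)}$ would refute the hypothesis. We may assume that $H$ is connected and has a vertex $x_0$ of degree at least two.

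Put $c_x=\deg x$ for $x\neq x_0$, and $c_{x_0}=\deg x_0-1$. Replace each edge of $H$ and of $\Gamma$ by two opposite arcs. Take $n=2h$ variables, one for each arc of $H$. The matrix $M$ has one row for each arc $a$ of $\Gamma$, and two kinds of columns.
\begin{itemize}
\item Each arc $a$ has a column whose only nonzero entry is $t_a+t'_as_{\bar a}$, in row $a$. Here $\bar a$ is the arc of $H$ corresponding to $a$.
\item Each vertex of colour $x$ has $c_x$ columns, with generic constants in the rows of the arcs incident with that vertex.
\end{itemize}
The columns of the first kind give $M$ full row rank.

A relation among the rows at a point can involve only rows whose entry $t_a+t_a's_{\bar a}$ vanishes. Generically, a set $Y$ of these entries can vanish together exactly when the arcs $\bar a$, $a\in Y$, are distinct. So $M$ has a zero if and only if some such $Y$ is dependent in the constant columns. By Hall's theorem, this means that some such $Y$ meets fewer than $|Y|$ constant columns.

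Let $X$ be the set of colours of the ends of the arcs in $Y$, and let $e(X)$ be the number of edges of $H$ inside $X$. Then $|Y|\leqslant2e(X)$, and $Y$ meets at least $\sum_{x\in X}c_x$ constant columns. If $X$ is a nonempty proper subset of the vertices of $H$, then an edge leaves $X$, so $\sum_{x\in X}c_x\geqslant2e(X)$. If $X$ is the whole vertex set, the sum is $2h-1$. In that case $Y$ meets fewer than $|Y|$ columns exactly when $|Y|=2h$ and $Y$ uses one vertex of each colour. Thus $M$ generically has a zero if and only if $\Gamma$ contains the required copy of $H$.

Finally, $M^{\mathsf T}$ has full column rank, so its module $\mathcal M$ is a torsion module. This module is torsion free exactly when it is zero, that is, when $\zeros(M)=\emptyset$.
\end{proof}

\section{Special models}\label{sec6}

\subsection{Entries of prescribed degree}

Suppose, as in \cite{BS}, that each nonzero entry of $M$ is a generic polynomial of prescribed total degree. Let $G$ be the bipartite graph on $R$ and $C$ with one edge for each nonzero entry, weighted by its degree. For $K\subseteq C$, let $D(K)$ be the set of rows that are missed by some maximum matching of $G-K$. Call a nonempty set $K$ \emph{critical} if each of its columns is joined to $D(K)$ by an edge of positive weight.

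\begin{theorem}\label{thm:degree}
Assume that $G$ has an $R$-saturating matching. Then $\zeros(M)$ is generically empty if and only if no critical set has at most $n$ columns. Otherwise its generic codimension is the least size of a critical set.
\end{theorem}

\begin{proof}
Let $C(I)$ be the set of columns adjacent to $I$. In a frame of a free matrix, the first ear that meets a column consists of two terms of that column, and every other ear is a single term. Single terms are pendant edges and lie on no cycle. So a frame amounts to a choice of two terms in each column of $C(I)$. We view it as a multigraph on $I$ whose edges are these columns.

Every nonzero entry has a constant term, so $C(I)$ is the same for all $\Sigma_S$. The pairs of an independent frame of $\Sigma_S$ therefore also give an independent frame of $\Sigma$, with the same $\beta$. In Theorem \ref{thm:main} we may thus take $S=\emptyset$.

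Let $K$ be critical with $|K|\leqslant n$, and put $I=D(K)$. Fix a maximum matching of $G-K$. The rows in $I$ are those reached by alternating paths from unmatched rows. The search forest of these paths contains each column of $C(I)\setminus K$ with exactly two edges. Choose the constant terms of those two entries. In the $l$-th column of $K$, choose the terms $1$ and $s_l$ of a nonconstant entry in a row of $I$. The resulting frame has exactly $|K|$ cycles, with weights $\pm\epsilon_1,\dots,\pm\epsilon_{|K|}$. It is independent.

Conversely, let $F$ be an independent frame on $I$. The columns in which both chosen terms are constant form a forest, since a cycle among them would have weight zero. Extend it to a spanning forest, and let $K$ be the remaining $\beta(F)$ columns of $C(I)$. Each of them is joined to $I$ by an edge of positive weight.

Given $i\in I$, root the forest so that $i$ is a root, and match each of its columns to the end farther from the root. This matches $C(I)\setminus K$ into $I\setminus i$. In any maximum matching of $G-K$, replace the edges at the columns $C(I)\setminus K$ by these edges. The result is a maximum matching that misses $i$. Hence $I\subseteq D(K)$. Since $D(\emptyset)=\emptyset$, the set $K$ is nonempty, and so it is critical.
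\end{proof}

A single column $j$ is critical exactly when every $R$-saturating matching covers $j$ and one of them uses an edge of positive weight at $j$. By the Dulmage--Mendelsohn decomposition, the columns that are always covered are those in the square components of the graph without redundant edges. So the case $n=1$ of Theorem \ref{thm:degree} is the main theorem of \cite{BS}.

\begin{example}
The series connection of two scalar systems has the matrix
\[
M=\begin{bmatrix}q_1&-p_1&0\\0&q_2&-p_2\end{bmatrix},
\]
which generically has no zeros when $n=1$. Let $p_1$ and $q_2$ be constant, and let $q_1$ and $p_2$ have positive degrees. Then neither row has a zero on its own, for any $n$. However, $K=\{1,3\}$ is critical, with $D(K)=R$, and no single column is critical. For $n\geqslant2$ the connection is thus controllable but not strongly controllable. Its zero set is $\{q_1=p_2=0\}$.
\end{example}

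\subsection{Exactly known equations}

The operator $\mathrm{curl}$ is a structured matrix with one term per row and shifts $\delta_j=\epsilon_j$. For the source-free Maxwell equations, let $s_0$ stand for the time derivative. Give the $j$-th components of the fields $\mathbf E,\mathbf H$ the shift $\epsilon_j$, and those of $\mathbf B,\mathbf D$ the shift $\epsilon_1+\epsilon_2+\epsilon_3-\epsilon_j-\epsilon_0$. Each of the eight scalar equations is then a single term. Constitutive laws with independent coefficients and any pattern can be added as further rows. In both examples the rows are dependent, which is the case treated next.

\section{Non-minimal descriptions}\label{sec7}

We reduce matrices of arbitrary rank to the sets $Z(\cdot)$ of auxiliary term systems.

The first reduction turns spanning into independence. Suppose the vectors $b_e$ of a term system $\Sigma$ span a space $V$. Take a rational matrix whose columns form a basis of the linear relations among the $b_e$, and let $a_e$ be its rows. The \emph{dual system} $\Sigma^*$ has one row for each $e\in E$, consisting of two terms:
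\[
t_es^{w_e}(\epsilon_{i(e)},0)+t'_e\,(0,a_e).
\]
Rescaling rows lets us take $t'_e=1$ without affecting generic statements. A vector $\xi$ satisfies $\sum\xi_ea_e=0$ exactly when $\xi_e=\phi(b_e)$ for a linear form $\phi$ on $V$. Such a $\xi$ is a relation among the rows of $\Sigma^*$ at $\lambda$ exactly when $\phi(m_i(\lambda))=0$ for all $i$. Hence
\begin{equation}\label{eq:dual}
Z(\Sigma^*)=\{\lambda\in\T^n\mid\text{the rows $m_i(\lambda)$ do not span }V\}.
\end{equation}

Now let $\Sigma$ be any term system, of generic rank $r$. Let $R_0$ be the union of the circuits of $\mathcal R_\emptyset$, let $R_1=R\setminus R_0$, and let $V$ be the complex span of $\{b_e\mid e\in E_{R_0}\}$. Let $\Sigma^0$ consist of the rows $R_0$. Let $\Sigma^1$ consist of the rows $R_1$, with their vectors taken modulo $V$.

\begin{lemma}\label{lem:split}
Generically, the rows $R_0$ span $V\otimes\C(s)$ and the rows $R_1$ are independent modulo this space. The set of points of $\T^n$ where the rank is less than $r$ is $Z((\Sigma^0)^*)\cup Z(\Sigma^1)$. If $n\geqslant1$ and both sets are generically finite, they are generically disjoint.
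\end{lemma}

\begin{proof}
By Rado's theorem, a circuit $I$ has $\rho(I)=|I|-1$. This is also its generic rank, so its rows span the same space as its vectors $b_e$. Hence the rows $R_0$ span $V\otimes\C(s)$. The rows $R_1$ lie in no circuit, so they are independent modulo this space, and $r=\dim V+|R_1|$.

The rank at $\lambda$ therefore equals $r$ exactly when the rows $R_0$ span $V$ and the rows $R_1$ are independent modulo $V$. Now apply \eqref{eq:dual}.

For $a\in\T^n$, replace $t_e$ by $t_ea^{w_e}$ for all $e\in E_{R_1}$. This translates $Z(\Sigma^1)$ by $a^{-1}$ and leaves the other set unchanged. Two finite sets become disjoint for almost all $a$, so they are disjoint for a dense set of parameters.
\end{proof}

The zero set does not determine controllability here. For $n=3$, both $\mathrm{curl}$ and $\mathrm{grad}$ have the origin as their only zero, but only the first is controllable. The missing condition involves the following spaces. Let $\Sigma$ be the term system of $M$, with $R_0,R_1,V$ as above. For $S\subseteq\{1,\dots,n\}$ and $a\in\Z^S$ put
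\[
V^S_a=\{x\in V\mid x_j=0\text{ unless }\delta_j|_S\leqslant a\},\qquad
V^S=\bigoplus_{a\in\Z^S}\Big(V^S_a\Big/\sum_{l\in S}V^S_{a-\epsilon_l}\Big).
\]
For $e\in E_{R_0}$, let $\bar b_e$ be the class of $b_e$ in the summand $a=w_e|_S$. Let $\Theta_S$ be the term system with rows $R_0$, vectors $\bar b_e$, and weights $w_e$ with the coordinates $S$ deleted.

\begin{theorem}\label{thm:nonminimal}
A structured matrix $M$ of any rank is structurally controllable if and only if both of the following hold.
\begin{itemize}
\item[(a)] For every $S$, the vectors $\bar b_e$ span $V^S$, and $\Theta_S^*$ has no independent frame.
\item[(b)] Generically $\codim\zeros(M)\geqslant2$.
\end{itemize}
Otherwise its behavior is generically uncontrollable. A deterministic algorithm decides structural controllability in time $L^{O(n)}$. Within the same bound it computes the generic codimension of $\zeros(M)$, and the generic number of distinct zeros when this is finite.
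\end{theorem}

\begin{proof}
Take generic parameters. Identify $u\in A^{1\times v}$ with $(u_js^{\delta_j})_j$, so that row $i$ of $M$ becomes $m_i$. Let $\bar V$ be the submodule of elements that lie in $V\otimes\C(s)$, and let $\mathcal P_0\subseteq\bar V$ be generated by the rows $R_0$.

\emph{Condition (a) is equivalent to $\mathcal P_0=\bar V$.} By Nakayama's lemma, $\mathcal P_0=\bar V$ if and only if the rows $R_0$ span the fibre of $\bar V$ at every point of $\C^n$. A vector of Laurent polynomials lies in $V\otimes\C(s)$ exactly when each of its coefficient vectors lies in $V$. Let $A_S$ be the ring of Laurent polynomials in the variables outside $S$. Inverting those variables turns $\bar V$ into
\[
\bigoplus_{a\in\Z^S}s^a\,V^S_a\otimes A_S .
\]
Dividing by the variables in $S$ then gives $V^S\otimes A_S$, and takes $m_i$ to row $i$ of $\Theta_S$. So the fibre at each point of $O_S$ is $V^S$. By \eqref{eq:dual} and Lemma \ref{lem:codim}, the rows span it at all points of $O_S$ exactly when (a) holds for $S$.

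\emph{Necessity.} By Lemma \ref{lem:split}, $\bar V/\mathcal P_0$ is a torsion module and $\mathcal P\cap\bar V=\mathcal P_0$. So $\bar V/\mathcal P_0$ embeds in $\mathcal M$. If $\mathcal M$ is torsion free, then (a) follows. A finitely generated torsion-free module is also free after localization at each prime of height one. Hence the rank of $M$ does not fall on a whole hypersurface, which is (b).

\emph{Sufficiency.} Assume (a) and (b). It suffices to show that $\pi u\in\mathcal P$ implies $u\in\mathcal P$ for every irreducible polynomial $\pi$. Write $\pi u=\sum_{i\in R}g_im_i$ with $g_i\in A$.

Suppose $\pi$ does not divide $g_i$ for some $i\in R_1$. At a general point of $\{\pi=0\}$, row $i$ of $M$ is then a combination of the other rows. The rank there is at most $\dim V+|R_1|-1=r-1$, contrary to (b).

So $\pi$ divides $g_i$ for all $i\in R_1$. The element $u-\sum_{i\in R_1}(g_i/\pi)m_i$ is polynomial and lies in $V\otimes\C(s)$. It therefore belongs to $\bar V=\mathcal P_0$, and $u\in\mathcal P$.

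\emph{Running time.} If the generic rank of $\Sigma_S$ is less than $r$, then all of $O_S$ lies in $\zeros(M)$. Otherwise Lemma \ref{lem:split}, applied to $\Sigma_S$, describes $\zeros(M)\cap O_S$ by two term systems of polynomial size. The proof of Theorem \ref{thm:time} gives their codimensions, and Lemmas \ref{lem:count} and \ref{lem:list} count their points when they are finite. The origin needs only the rank test. This yields the codimension, the number of zeros, and condition (b).

For (a), the summand of $V^S$ indexed by $a$ vanishes unless every coordinate $a_l$ equals the $l$-th coordinate of some shift. Indeed, otherwise $V^S_{a-\epsilon_l}=V^S_a$. So there are at most $v^{|S|}$ summands to compute. If the $\bar b_e$ span $V^S$, then $\Theta_S^*$ has polynomial size, and the test in the proof of Theorem \ref{thm:time} applies to it. There are $2^n$ sets $S$, so the total time is $L^{O(n)}$.
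\end{proof}

\section{Concluding remarks}\label{sec8}

The square components with a nonconstant entry, which obstruct controllability in \cite{BS}, are the case of a single cycle in a more general obstruction: a frame whose cycle weights are independent. For a fixed number of variables, these obstructions can be detected in polynomial time for the structured matrices considered here, whatever their rank.

Two restrictions remain. The exact part of the matrix must be homogeneous in each variable up to column shifts. This excludes, for example, an exactly known Laplacian, whereas Murota's univariate Smith form theorem \cite{Mur91} needs no such assumption. Also, our running times are polynomial in the degrees and not in their logarithms. We do not know whether either restriction can be removed.

\end{document}
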